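# The Price of an Unknown Radius in Nonsmooth Nonconvex Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Adam in nonsmooth nonconvex optimization produce a $(\rho,\epsilon)$-stationary point for one value of $\rho$, which fixes the radius of the online learner in advance. We ask whether a single output can attain the optimal rate for all values of $\rho$, and show that it cannot. Suppose the gradient noise has a bounded $p$-th moment for some $p\in(1,2]$, and let $q=p/(p-1)$. When $\rho$ is known, the optimal complexity is of order $\Delta\rho^{1/2}\sigma^q\epsilon^{-(q+3/2)}$. Now require the same output to serve every larger value of $\rho$, with an error that may grow as the optimal error does. In the regime $G\le\sigma$ and $\Delta^2\rho\le G^3$, we prove that the complexity becomes

$$\Theta\big(\Delta(G\rho)^{1/2}\sigma^q\epsilon^{-(q+2)}\big).$$

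The price is therefore $\sqrt{G/\epsilon}$ for every tail index, and for $p=2$ the complexity rises from $\epsilon^{-7/2}$ to $\epsilon^{-4}$. The lower bound holds for all randomized algorithms, even with exact function values. It is attained by clipped Adam with nested restarts.

## 1 Introduction

Much of the recent theory of Adam (Kingma and Ba, 2014) on nonsmooth objectives rests on the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024). An online learner chooses the increments, and its regret controls the quantity

$$\|\nabla F(x)\|^{[\rho]}=\inf_{\mathbb E[y]=x}\Big\{\|\mathbb E\nabla F(y)\|+\rho\,\mathbb E\|y-x\|^2\Big\}.$$

Making this at most $\epsilon$ means averaging gradients within a distance of about $\sqrt{\epsilon/\rho}$ from $x$.

Pang (2026) carries out this analysis under heavy-tailed noise and separates two settings. If Adam's increments are clipped to a known radius $D$, the complexity is the optimal $\rho^{1/2}\epsilon^{-(q+3/2)}$. Without clipping, he obtains a weaker bound, and he asks whether access to $D$ for clipping is necessary.

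Both settings, however, use the radius. The learning rate is proportional to $D$, and $D$ is proportional to $\rho^{-1/2}$. Moreover, $\rho$ belongs to the criterion, so it cannot be estimated from the objective as a noise level could be. A trained model is a single point, and one would like it to be stationary at whichever scale it is later examined. This leads to a question about all algorithms:

*Can one output attain the known-radius rate for every $\rho$? If not, how much does an unknown radius cost?*

**Our contributions.** We determine this cost up to constants.

- **Uniform-to-pointwise conversion.** We embed a smooth function in a Lipschitz objective so that stationarity of the objective at a geometric sequence of values of $\rho$ forces the ordinary gradient of the smooth function to be small (Proposition 4.3).
- **A polynomial price for every algorithm.** If $\rho$ is known only up to a factor $\bar K$, the complexity increases by a factor of order at least $\min\{\bar K^{1/6},\sqrt{G/\epsilon}\}$ (Theorem 6.2). This is our main result.
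- **Tightness.** Clipped Adam with a fixed schedule of restarts handles $\bar K=\infty$ at the price $\sqrt{G/\epsilon}$ (Theorem 6.3). For $p=2$ and $T$ queries, the best possible ratio to the known-radius error is $\Theta(T^{1/28})$ (Corollary 6.4).

## 2 Related Work

**Online-to-nonconvex conversion and Adam.** Cutkosky et al. (2023) introduced the conversion, and Zhang and Cutkosky (2024) introduced the criterion used here. Ahn and Cutkosky (2024) proved the optimal bounded-variance rate for clipped Adam. Liu (2025) obtained optimal heavy-tailed rates from classical online learners. Liu (2026) and Pang (2026) analyzed unclipped Adam for $p>4/3$. All of these rates are obtained by tuning to one radius.

**Lower bounds.** Carmon et al. (2020) constructed a smooth chain whose coordinates must be discovered in order, and hid it by a random rotation. Arjevani et al. (2023) slowed this discovery with a noisy oracle, and Zhang et al. (2020) adapted the oracle to heavy tails. We use all three ideas. Nonsmooth lower bounds for a prescribed radius appear in Cutkosky et al. (2023), Zhang and Cutkosky (2024) and Liu (2025). They match the known-radius rates, so they leave open whether different radii conflict. Our new ingredient is the family of auxiliary variables in Section 4, which creates such a conflict.

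**Adaptivity.** Carmon and Hinder (2024) studied the price of unknown problem constants in stochastic convex optimization. Kong and Lewis (2024) and the recent anytime method of arXiv:2612.10233 select a Goldstein radius adaptively by tying it to the accuracy. In our setting every problem constant is known, and the uncertainty concerns the criterion. We know of no earlier lower bound for this problem.

## 3 Preliminaries

We use the setting of Pang (2026), with initial point $0$. Throughout, $q=p/(p-1)\ge2$ and $S=G+\sigma$.

**Assumption 3.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable and satisfies the following.

- $F(0)-\inf F\le\Delta$, and $\|\nabla F(x)\|\le G$ for all $x$.
- $F(y)-F(x)=\int_0^1\langle\nabla F(x+t(y-x)),y-x\rangle\,dt$ for all $x,y$.
- A query at $x$ returns $g$ with $\mathbb E g=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^p\le\sigma^p$, conditionally on the past.

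An algorithm is any randomized procedure that makes queries and returns a point $\hat x$. It may know $\Delta,G,\sigma,p$. Its guarantees must hold in every dimension.

**Definition 3.2.** A *certificate* for $x$ is a distribution $P$ with mean $x$. Its *value* at $\rho$ is $\|\mathbb E_P\nabla F(y)\|+\rho\,\mathbb E_P\|y-x\|^2$. The infimum of these values is $\|\nabla F(x)\|^{[\rho]}$, and $x$ is $(\rho,\epsilon)$-stationary if this infimum is at most $\epsilon$.

For $K\ge1$, the definition gives

$$\|\nabla F(x)\|^{[\rho]}\le\|\nabla F(x)\|^{[K\rho]}\le\min\big\{G,\ K\|\nabla F(x)\|^{[\rho]}\big\}.\tag{1}$$

With $\rho$ known and $T$ large, clipped Adam attains an expected error of order

$$\epsilon_T(\rho):=\big(\Delta\rho^{1/2}S^q/T\big)^{2/(2q+3)}\tag{2}$$

in $T$ queries (Pang, 2026). This is our benchmark.

**Remark 3.3.** Replacing $\rho$ by $K\rho$ multiplies (2) by $K^{1/(2q+3)}\le K^{1/7}$, whereas (1) loses a factor $K$. One can cover all larger values of $\rho$ with $O(\log T)$ separate runs, but these return different points. The difficulty lies in committing to one.

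## 4 Uniform-to-Pointwise Conversion

At small $\rho$, a certificate may spread widely, and its average gradient can be small although the gradient at its mean is not. At large $\rho$, a certificate is concentrated, but it is allowed a large error. We construct an objective on which certificates at neighboring scales must agree. The accuracy of the widest certificate then passes to the most concentrated one.

### 4.1 The hard objective

We start from a variant of the chain of Carmon et al. (2020). Fix smooth nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,\infty)$ such that

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

For $s\in\mathbb R^n$, with $s_0:=1$, let

$$f(s)=\sum_{j=1}^n\big[\Psi(-s_{j-1})\Phi(-s_j)-\Psi(s_{j-1})\Phi(s_j)\big],\qquad \gamma(s)=-\nabla f(s).$$

Let $\mathrm{prog}(s)$ be the largest $j\in\{0,\dots,n\}$ with $|s_j|>1/4$.

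**Lemma 4.1.** There is an absolute constant $\ell\ge1$ for which the following hold.

1. $|f|\le\ell n$, $\ 0\le\gamma_j\le\ell$, $\ |\langle\gamma(s),s\rangle|\le2\ell n$, and $\gamma$ is $\ell$-Lipschitz.
2. If $|s_n|<1$, then $\|\gamma(s)\|\ge1$.
3. In a neighborhood of $s$, the function $f$ depends only on the coordinates $j\le\mathrm{prog}(s)+1$.

Next we add a variable $w$ whose gradient reports the normalized gradient of the chain. Put

$$\nu=\frac1{20},\qquad\psi(s)=\frac{\gamma(s)}{\sqrt{1+\|\gamma(s)\|^2}}.$$

Then $\|\psi\|\le1$, the map $\psi$ is $\ell$-Lipschitz, and $0\le\psi\le\gamma$ coordinatewise.

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ and an absolute constant $\omega\in(0,1)$ such that $\zeta=1$ on $[0,\omega]$, $\zeta=0$ on $[\nu/\ell,\infty)$, and $|t\zeta'(t)|\le\nu$. One choice is $\zeta(t)=\Psi\big(\frac{\nu}{\|\Psi'\|_\infty}\ln\frac{\nu}{\ell t}\big)$. Define

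$$\tilde f(s,w)=f(s)-\zeta(\|w\|)\langle\psi(s),w\rangle,\qquad w\in\mathbb R^n.$$

For an integer $m\ge2$, set $\Gamma=2^{8m}$, $A=8/\omega$ and $R=5\ell n\sqrt\Gamma/\nu^2$. For $0\le i\le m$, set

$$c_i=2^{5i},\qquad A_i=2^{11i}A,\qquad\Gamma_i=4^{-i}\Gamma,\qquad\rho_i=3A^2\,2^{24(i+1)}/\Gamma.$$

Let $H(x)=\sqrt{1+\|x\|^2}-1$, in any dimension, and let $H_i(u)=(\Gamma_i^2/A_i)H(A_iu/\Gamma_i)$.

Finally, fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2]$, $\chi=0$ on $[3,\infty)$, and $|\chi'|\le2$. Given a matrix $V$ with $n$ orthonormal columns, define

$$h(y,w)=\chi(\|y\|/R)\,\tilde f(V^\top y,w).$$

The objective has variable $x=(y,u_1,\dots,u_m)$, where $u_i\in\mathbb R^n$:

$$\boxed{F_V(x)=h\Big(y,\sum_{i=1}^mc_iu_i\Big)+R\,H(y/R)+\sum_{i=1}^mH_i(u_i).}$$

We write $s=V^\top y$ and $w=\sum_ic_iu_i$, and we omit the arguments of $\chi$ and $\zeta$.

**Lemma 4.2.** The function $F_V$ is infinitely differentiable, $\|\nabla F_V\|\le3\ell\sqrt n+\Gamma$, and $F_V(0)-\inf F_V\le4\ell n$. Moreover,

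$$\|\nabla_yh+\chi V\gamma(s)\|\le\nu+4\ell n/R,\qquad\|\nabla_wh+\chi\zeta\psi(s)\|\le\nu,\tag{3}$$

and $\nabla_wh=-\psi(s)$ whenever $\|y\|\le2R$ and $\|w\|\le\omega$. For $1\le j\le m$ and any random vector $u$ with mean $\hat u$,

$$\|\mathbb E\nabla H_j(u)-\nabla H_j(\hat u)\|\le\rho_{j-1}\mathbb E\|u-\hat u\|^2.\tag{4}$$

Both lemmas are proved in Appendix A. Inequality (4) is where we use the requirement that a certificate have mean $x$.

### 4.2 Stationarity at many radii forces a small gradient

**Proposition 4.3.** There is an absolute constant $m_0\ge2$ with the following property. If $m\ge m_0$ and $\hat x=(\hat y,\hat u_1,\dots,\hat u_m)$ satisfies

$$\sum_{i=0}^m c_i^{-1}\|\nabla F_V(\hat x)\|^{[\rho_i]}<\nu,\tag{5}$$

then $\|\hat y\|\le R$, and $\hat s=V^\top\hat y$ satisfies $\|\nabla f(\hat s)\|<1$. In particular, $|\hat s_n|\ge1$.

*Proof.* Choose certificates $P_0,\dots,P_m$ for $\hat x$ whose values $e_i$ at $\rho_i$ satisfy $\sum_ie_i/c_i<\nu$. Write

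$$\mathrm{Var}_i=\mathbb E_{P_i}\|x-\hat x\|^2,\qquad\mu_i=-\mathbb E_{P_i}\nabla_wh.$$

By (3), $\|\nabla_wh\|\le1+\nu$ everywhere, so $\|\mu_i\|\le1+\nu$.

**Part 1. The widest certificate makes $\mu_0$ small.** We have $\mathrm{Var}_0\le\nu/\rho_0\le\Gamma$. Let

$$a=\mathbb E_{P_0}[\chi\gamma(s)],\qquad b=\nabla H(\hat y/R).$$

Recall that $\nabla_yF_V=\nabla_yh+\nabla H(y/R)$ and that $\nabla H$ is $1$-Lipschitz. Thus (3) and the choice of $R$ give

$$\|Va-b\|\le e_0+\nu+\frac{4\ell n+\sqrt\Gamma}{R}\le3\nu.$$

The vectors $Va$ and $b$ are also nearly orthogonal. Indeed, for every $y$,

$$|\langle V\gamma(s),\nabla H(y/R)\rangle|=\frac{|\langle\gamma(s),s\rangle|}{\sqrt{R^2+\|y\|^2}}\le\frac{2\ell n}{R}.$$

Replacing $\nabla H(y/R)$ by $b$ changes this inner product by at most $\ell\sqrt n\,\|y-\hat y\|/R$. Averaging gives

$$|\langle Va,b\rangle|\le\frac{2\ell n+\ell\sqrt{n\Gamma}}{R}\le\nu^2.$$

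Consequently $\|a\|^2+\|b\|^2\le11\nu^2$, and both norms are at most $4\nu$.

The bound $\|b\|\le1/5$ implies $\|\hat y\|\le R$. Also, $0\le\mathbb E_{P_0}[\chi\zeta\psi]\le a$ coordinatewise. Therefore (3) gives

$$\|\mu_0\|\le\|a\|+\nu\le5\nu.\tag{6}$$

**Part 2. Neighboring certificates agree.** For $1\le j\le m$, let $b_j=\nabla H_j(\hat u_j)/c_j$. This vector depends only on $\hat x$. We have

$$\nabla_{u_j}F_V=c_j\nabla_wh+\nabla H_j(u_j).$$

Average this identity under $P_i$, where $i\in\{j-1,j\}$. Since $\rho_{j-1}\le\rho_i$, inequality (4) yields

$$c_j\|b_j-\mu_i\|\le\|\mathbb E_{P_i}\nabla F_V\|+\rho_i\mathrm{Var}_i=e_i.$$

As $c_j\ge c_i$, it follows that $\|b_j-\mu_i\|\le e_i/c_i$. Summing along the sequence $\mu_0,b_1,\mu_1,\dots,b_m,\mu_m$ gives

$$\|\mu_m-\mu_0\|\le2\sum_ie_i/c_i\le2\nu.\tag{7}$$

**Part 3. The point $\hat w$ lies well inside the region where $\zeta=1$.** Part 2 also shows that $\|b_j\|\le1+2\nu\le2$. Hence

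$$\|\nabla H(A_j\hat u_j/\Gamma_j)\|\le2c_j/\Gamma_j=2^{7j+1-8m}\le\tfrac12.$$

Whenever $\|\nabla H(x)\|\le1/2$, we have $\|x\|\le2\|\nabla H(x)\|$. Therefore $\|\hat u_j\|\le4c_j/A_j$, and $\hat w=\sum_jc_j\hat u_j$ satisfies

$$\|\hat w\|\le\sum_{j=1}^m\frac{4c_j^2}{A_j}=\frac4A\sum_{j=1}^m2^{-j}\le\frac\omega2.$$

**Part 4. The narrowest certificate reports the gradient at $\hat s$.** We have $\mathrm{Var}_m\le\nu c_m/\rho_m\le2^{-11m}$. By Cauchy–Schwarz,

$$\mathbb E_{P_m}\|w-\hat w\|^2\le\Big(\sum_jc_j^2\Big)\mathrm{Var}_m\le2^{1-m}.$$

Choose $m_0$ so that $2^{-11m_0}(\ell/\nu)^2+2^{1-m_0}(2/\omega)^2\le\nu$. By Markov's inequality, with $P_m$-probability at least $1-\nu$,

$$\|y-\hat y\|\le\nu/\ell\qquad\text{and}\qquad\|w-\hat w\|\le\omega/2.$$

On this event, Parts 1 and 3 give $\|y\|\le2R$ and $\|w\|\le\omega$. Thus $-\nabla_wh=\psi(s)$, which is within $\nu$ of $\psi(\hat s)$. Off this event, the distance from $-\nabla_wh$ to $\psi(\hat s)$ is at most $3$. Hence

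$$\|\mu_m-\psi(\hat s)\|\le4\nu.\tag{8}$$

Adding (6), (7) and (8), we obtain $\|\psi(\hat s)\|\le11\nu<1/\sqrt2$. This means $\|\gamma(\hat s)\|<1$, and Lemma 4.1 gives $|\hat s_n|\ge1$. ∎

## 5 Algorithm: Adam with Nested Restarts

The algorithm in this section is built from standard components, and its role is to show that the lower bound is tight. Its basic unit is a short run of clipped vector-form Adam with $\beta_1=\beta_2=\beta$ and learning rate $D/\sqrt{1-\beta}$. We omit bias correction and the stabilizer. Queries use the uniform interpolation of Cutkosky et al. (2023).

> **Algorithm 1: Block$(N,r)$, started from the current point $x_0$**
>
> 1. Set $D=r/N$, $\beta=1-\frac1{2N}$, $M_0=0$ and $W_0=0$.
> 2. For $t=1,\dots,N$:
>    - Set $z_t=-D\,\mathrm{clip}_1(M_{t-1}/\sqrt{W_{t-1}})$ and $x_t=x_{t-1}+z_t$.
>    - Query $g_t$ at a uniformly random point $y_t$ of the segment $[x_{t-1},x_t]$.
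>    - Set $M_t=\beta M_{t-1}+g_t$ and $W_t=\beta W_{t-1}+\|g_t\|^2$.
> 3. Make $x_N$ the current point.

Here $\mathrm{clip}_1(v)=v/\max\{1,\|v\|\}$ and $0/0=0$. The path of a block has length at most $r$. Its *average gradient* is

$$\bar g=\frac{\sum_t\beta^{N-t}\nabla F(y_t)}{\sum_t\beta^{N-t}}.$$

**Proposition 5.1.** From any starting point,

$$r\,\mathbb E\|\bar g\|\le2\,\mathbb E[F(x_0)-F(x_N)]+20\,rSN^{-1/q}.$$

The points of a block will lie near the output, but their mean will differ from it. The next lemma corrects the mean.

**Lemma 5.2.** If $P$ is supported within distance $r$ of $x$, then for every $\rho>0$,

$$\|\nabla F(x)\|^{[\rho]}\le\|\mathbb E_P\nabla F\|+2r\sqrt{G\rho}.$$

The proofs are in Appendix B.

Given $\rho>0$ and $0<\epsilon\le S$, let $J\ge0$ be the least integer with $S4^{-J/q}\le\epsilon$. Define

$$\epsilon_j=S4^{(j-J)/q},\qquad\pi_j=4^{-\lfloor\log_2(j+1)\rfloor},\qquad B_0=\Big\lceil q\Delta\sqrt{G\rho}/\epsilon_0^2\Big\rceil,$$

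$$N_j=4^{J-j},\qquad B_j=4^j\pi_jB_0,\qquad r_j=\frac{\Delta}{4^jB_0\epsilon_j}.$$

The weights $\pi_j$ are nonincreasing, satisfy $\pi_j\ge(j+1)^{-2}$, and sum to at most $2$. Each ratio $B_{j+1}/B_j$ is $1$ or $4$.

> **Algorithm 2: Nested restarts**
>
> 1. A *level-$j$ cycle* runs Block$(N_j,r_j)$. If $j<J$, it then runs $B_{j+1}/B_j$ level-$(j+1)$ cycles.
> 2. Starting from $0$, run $B_0$ level-$0$ cycles.
> 3. Return the endpoint $\hat x$ of a uniformly random level-$J$ block.

## 6 Lower Bound and Optimization Guarantees

### 6.1 Lower bound under heavy tails

Proposition 4.3 forces an algorithm to reach the end of the chain. The next lemma, which follows the method of Arjevani et al. (2023), shows that this is slow. Its proof is in Appendix C.

**Lemma 6.1.** For every $n$, $m$ and $\theta\in(0,1]$, there are a distribution over matrices $V$ and unbiased gradient oracles for $F_V$ with

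$$\mathbb E\|g-\nabla F_V(x)\|^p\le(4\ell)^p\theta^{1-p}$$

and the following property. If an algorithm makes at most $n/(32\theta)$ queries in expectation, then with probability at least $1/2$ its output satisfies $\|\hat y\|\ge3R$ or $|\hat s_n|\le1/4$. This remains true if each query also returns $F_V(x)$.

**Theorem 6.2.** There is an absolute constant $c>0$ for which the following holds. Let $p\in(1,2]$, $\bar K\in[1,\infty]$, $\Delta^2\rho\le G^3$, and $0<\epsilon\le c\min\{\sigma,(\Delta^2\rho)^{1/3}\}$. Suppose that on every instance satisfying Assumption 3.1, an algorithm makes at most $T$ queries in expectation and guarantees

$$\mathbb E\|\nabla F(\hat x)\|^{[K\rho]}\le\epsilon K^{1/6}\qquad\text{for all real }K\text{ with }1\le K\le\bar K.\tag{9}$$

Then

$$T\ge\Big(\frac{c\sigma}{\epsilon}\Big)^q\,\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}}\,\min\Big\{\bar K^{1/6},\sqrt{G/\epsilon}\Big\}.$$

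The bound holds even if queries also return exact function values.

*Proof.* Below, $c_1,c_2$ are small positive absolute constants, and $c$ is chosen last.

**Part 1. Scaling the instance.** Let $K_0=2^{24m_0}$ and $K'=\max\{\bar K,K_0\}$. By (1) and (9),

$$\mathbb E\|\nabla F(\hat x)\|^{[K\rho]}\le K_0\epsilon K^{1/6}\qquad(1\le K\le K').\tag{10}$$

Put $\lambda=8K_0\epsilon/\nu$. Let $m$ be the largest integer such that

$$\Gamma=2^{8m}\le\min\{(K')^{1/3},\,G/(2\lambda)\}.$$

The hypotheses give $\epsilon\le cG$, so $m\ge m_0$ when $c$ is small. Set

$$\tau=\sqrt{\lambda\rho_0/\rho},\qquad n=\big\lfloor c_1\Delta\sqrt{\rho\Gamma}\,\lambda^{-3/2}\big\rfloor,\qquad\theta=(4\ell\lambda/\sigma)^q.$$

For small $c$ we also have $n\ge1$ and $\theta\le1$.

Let $F(x)=\lambda\tau F_V(x/\tau)$. Its oracle is $\lambda$ times the oracle of Lemma 6.1, evaluated at $x/\tau$. We verify Assumption 3.1.

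- *Initial gap.* Since $\rho_0\Gamma$ is an absolute constant, the gap is at most $4\ell n\lambda\tau\le\Delta$ for small $c_1$.
- *Lipschitz constant.* Since $\Gamma\le G/\lambda$ and $\Delta^2\rho\le G^3$, we have $n\le c_1\Delta\sqrt{G\rho}/\lambda^2\le c_1G^2/\lambda^2$. Hence $\lambda(3\ell\sqrt n+\Gamma)\le G$ for small $c_1$.
- *Noise.* The $p$-th central moment is at most $(4\ell\lambda)^p\theta^{1-p}=\sigma^p$.

**Part 2. The output must finish the chain.** A change of variables in Definition 3.2 gives

$$\|\nabla F(x)\|^{[2^{24i}\rho]}=\lambda\,\|\nabla F_V(x/\tau)\|^{[\rho_i]}.$$

Since $2^{24m}=\Gamma^3\le K'$, inequality (10) applies for every $i\le m$. Thus, for every $V$,

$$\mathbb E\sum_{i=0}^mc_i^{-1}\|\nabla F_V(\hat x/\tau)\|^{[\rho_i]}\le\frac{K_0\epsilon}{\lambda}\sum_{i\ge0}\frac{2^{4i}}{2^{5i}}=\frac\nu4.$$

By Markov's inequality, $\hat x/\tau$ satisfies (5) with probability at least $3/4$. On that event, Proposition 4.3 shows that this point has $\|\hat y\|\le R$ and $|\hat s_n|\ge1$.

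**Part 3. Counting queries.** If $T\le n/(32\theta)$, Lemma 6.1 gives a disjoint event of probability at least $1/2$, which is impossible. Therefore $T>n/(32\theta)$. By the maximality of $m$,

$$\Gamma\ge c_2\min\{\bar K^{1/3},G/\epsilon\}.$$

Substituting the values of $n$ and $\theta$ proves the theorem. ∎

### 6.2 A matching guarantee

**Theorem 6.3.** Under Assumption 3.1, Algorithm 2 makes at most

$$8\Big(\frac S\epsilon\Big)^q\Big(1+\frac{4q\Delta\sqrt{G\rho}}{\epsilon^2}\Big)$$

queries. Its output satisfies, for every $K\ge1$,

$$\mathbb E\|\nabla F(\hat x)\|^{[K\rho]}\le88\,(2+\ln K)^2\,K^{1/(2q+4)}\,\epsilon.$$

*Proof.* There are $B_j$ blocks of level $j$, so the number of queries is $\sum_jB_jN_j\le2B_04^J$. The minimality of $J$ gives $4^J\le4(S/\epsilon)^q$ and $\epsilon/2\le\epsilon_0\le\epsilon$. This proves the query bound.

**Part 1. Average gradients.** For each $j\le J$, the output belongs to one level-$j$ cycle. Let $\bar g_j$ be the average gradient of the block that opens this cycle. All level-$j$ cycles contain equally many level-$J$ blocks, so this opening block is uniform among the level-$j$ blocks.

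Sum Proposition 5.1 over all blocks. The function values telescope, and $B_jr_j\epsilon_j=\Delta\pi_j$. Therefore

$$\sum_jB_jr_j\,\mathbb E\|\bar g_j\|\le2\Delta+20\Delta\sum_j\pi_j\le42\Delta.$$

In particular, $\mathbb E\|\bar g_j\|\le42\epsilon_j/\pi_j\le42(j+1)^2\epsilon_j$.

**Part 2. Distance to the output.** The path of a level-$j$ cycle has length at most

$$\sum_{i=j}^J\frac{B_i}{B_j}r_i\le r_j\sum_{k\ge0}4^{-k/q}\le qr_j.$$

The last step uses $1-4^{-t}\ge t$ for $t\in[0,1/2]$. Lemma 5.2 and the choice of $B_0$ now give

$$\mathbb E\|\nabla F(\hat x)\|^{[K\rho]}\le42(j+1)^2\epsilon_j+2\epsilon_j\sqrt K\,4^{-j(q+2)/q}.\tag{11}$$

**Part 3. Choosing the level.** Let $j\ge0$ be the least integer with $4^{j(q+2)/q}\ge\sqrt K$. Then

$$j+1\le2+\ln K,\qquad\epsilon_j\le2K^{1/(2q+4)}\epsilon.$$

If $j\le J$, the claim follows from (11). If $j>J$, then $\epsilon_j>S\ge G$, and the claim follows from (1). ∎

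### 6.3 The exact price

We compare the error with the benchmark (2). Define

$$\mathrm{Price}_T(\rho)=\inf_{\mathcal A}\ \sup_{F}\ \sup_{\rho'\ge\rho}\ \frac{\mathbb E\|\nabla F(\hat x)\|^{[\rho']}}{\epsilon_T(\rho')}.$$

The infimum is over algorithms making at most $T$ queries. The first supremum is over objectives and oracles satisfying Assumption 3.1.

**Corollary 6.4.** Suppose $G\le\sigma$ and $\Delta^2\rho\le G^3$. The following hold with constants depending only on $p$.

1. For all sufficiently small $\epsilon$, the optimal number of queries needed to guarantee $\mathbb E\|\nabla F(\hat x)\|^{[K\rho]}\le\epsilon K^{1/(2q+3)}$ for all $K\ge1$ is
$$\Theta\big(\Delta(G\rho)^{1/2}\sigma^q\epsilon^{-(q+2)}\big).$$
2. For all sufficiently large $T$,
$$\mathrm{Price}_T(\rho)=\Theta\Big(\big(G/\epsilon_T(\rho)\big)^{1/(2q+4)}\Big).$$

*Proof.* Since $1/(2q+3)<1/6$, Theorem 6.2 with $\bar K=\infty$ gives the lower bound in the first statement. For the upper bound, note that $S\le2\sigma$ and that

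$$88(2+\ln K)^2K^{1/(2q+4)}\le C_pK^{1/(2q+3)}\qquad(K\ge1)$$

for some constant $C_p$. Apply Theorem 6.3 with accuracy $\epsilon/C_p$.

By (2), the guarantee in the first statement says exactly that the ratio defining $\mathrm{Price}_T(\rho)$ is at most $\epsilon/\epsilon_T(\rho)$. The smallest $\epsilon$ attainable with $T$ queries is of order

$$\big(\Delta\sqrt{G\rho}\,S^q/T\big)^{1/(q+2)}=\epsilon_T(\rho)\big(G/\epsilon_T(\rho)\big)^{1/(2q+4)}.$$

This proves the second statement. ∎

**Discussion of rates.** With the problem constants fixed, the optimal complexities are as follows.

| Information about the criterion | General $p$ | $p=2$ |
|---|---|---|
| $\rho$ is known | $\epsilon^{-(\frac p{p-1}+\frac32)}$ | $\epsilon^{-7/2}$ |
| Only a lower bound on $\rho$ is known | $\epsilon^{-(\frac p{p-1}+2)}$ | $\epsilon^{-4}$ |

In terms of error, the price is $T^{1/((2q+3)(q+2))}$, which is $T^{1/28}$ for $p=2$. The second row coincides with the heavy-tailed complexity of finding a small ordinary gradient of a function with smoothness constant $\sqrt{G\rho}$. Proposition 4.3 explains why: the algorithm is forced to solve such a problem.

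**Remark 6.5.** Cutkosky et al. (2023) use a stationarity measure $\|\nabla F(x)\|_\delta$ whose certificates have mean $x$ and lie within distance $\delta$ of $x$. It satisfies $\|\nabla F(x)\|^{[\rho']}\le\|\nabla F(x)\|_\delta+\rho'\delta^2$. An output attaining the known-radius rate $(\Delta S^q/(\delta T))^{1/(q+1)}$ for all $\delta$ would therefore attain (2) for all $\rho'$. Corollary 6.4 rules this out as well.

## 7 Conclusion and Discussion

For $(\rho,\epsilon)$-stationarity, knowing the radius is worth a factor $\sqrt{G/\epsilon}$ in query complexity, whatever the tail index. No choice of online learner, clipping rule or averaging scheme removes this factor.

**On the scope of the result.** The lower bound uses high dimension and gradient noise, and it is tight when $G=O(\sigma)$. If $\Delta^2\rho>G^3$, it still applies with $\Delta$ replaced by $G^{3/2}\rho^{-1/2}$, so the exponent of $\epsilon$ is unchanged. The proof depends on the mean constraint in Definition 3.2 and does not apply to Goldstein stationarity without that constraint. It also does not decide how well unclipped Adam performs when tuned to one value of $\rho$.

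**An open question.** When $\rho$ is known up to a factor $\bar K\le(G/\epsilon)^3$, the extra cost of guarantee (9) is at least of order $\bar K^{1/6}$. Tuning to the largest value shows that it is at most of order $\bar K^{1/2}$. *What is the exact cost of such a bounded range?*

## A Missing Proofs of Section 4

*Proof of Lemma 4.1.* Differentiation gives

$$\gamma_j=\Psi(-s_{j-1})\Phi'(-s_j)+\Psi(s_{j-1})\Phi'(s_j)+\Psi'(-s_j)\Phi(-s_{j+1})+\Psi'(s_j)\Phi(s_{j+1}),$$

where the last two terms are absent for $j=n$. Every term is nonnegative and bounded, and vanishes when $|s_j|\ge2$. The summands of $f$ are bounded, and its Hessian is tridiagonal with bounded entries. This proves the first statement.

If $|s_n|<1$, let $j\ge1$ be the first index with $|s_j|<1$. Then $|s_{j-1}|\ge1$, so one of the first two terms above equals $1$. This proves the second statement.

If $j\ge\mathrm{prog}(s)+2$, then $|s_{j-1}|\le1/4$, and the $j$-th summand of $f$ vanishes near $s$. This proves the third. ∎

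*Proof of Lemma 4.2.* Both cutoffs are constant near zero, so $F_V$ is smooth. We have

$$\nabla_s\tilde f=-\gamma-\zeta\,(\mathrm D\psi)^\top w,\qquad\nabla_w\tilde f=-\zeta\psi-\zeta'(\|w\|)\langle\psi,w\rangle\frac{w}{\|w\|}.$$

The last term of the first expression has norm at most $\nu$, because $\|\mathrm D\psi\|\le\ell$ and $\|w\|\le\nu/\ell$ wherever $\zeta\neq0$. The last term of the second has norm at most $\nu$, because $|t\zeta'(t)|\le\nu$. It vanishes when $\|w\|\le\omega$.

Also $|\tilde f|\le2\ell n$, so differentiating $\chi$ contributes at most $4\ell n/R$. This proves (3) and the identity that follows it.

Since $|h|\le2\ell n$, and the other terms of $F_V$ are nonnegative and vanish at $0$, the initial gap is at most $4\ell n$. From (3) and $\|\nabla H\|\le1$,

$$\|\nabla_yF_V\|\le\ell\sqrt n+2\nu+1\le3\ell\sqrt n,$$

$$\|\nabla_{(u_1,\dots,u_m)}F_V\|\le(1+\nu)\sqrt2\,c_m+\Gamma/\sqrt{15}\le\Gamma.$$

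Finally, let $\phi=\sqrt{1+\|x\|^2}$. The second derivative of $\nabla H(x)=x/\phi$ in direction $e$ is

$$-\frac{2\langle x,e\rangle e+\|e\|^2x}{\phi^3}+\frac{3\langle x,e\rangle^2x}{\phi^5},$$

which has norm at most $6\|e\|^2$. The first-order Taylor remainder of $\nabla H_j$ at $\hat u$ therefore has norm at most

$$\frac{3A_j^2}{\Gamma_j}\|u-\hat u\|^2=\rho_{j-1}\|u-\hat u\|^2.$$

The linear term has mean zero, which proves (4). ∎

## B Missing Proofs of Section 5

*Proof of Proposition 5.1.*

**Part 1. A pathwise regret bound.** We first show that for any vectors $g_t$ and any $k\le N$,

$$U_k:=\sum_{t\le k}\beta^{k-t}\langle g_t,z_t\rangle\le D\big(4\sqrt{W_k}-\|M_k\|\big).\tag{12}$$

This is a scale-free FTRL bound (Orabona and Pál, 2018; Ahn and Cutkosky, 2024), and we include a proof.

Put $L_t=\beta^{-t}M_t$, $a_t=\beta^{-t}\sqrt{W_t}$ and $\delta_t=\beta^{-t}\|g_t\|$. Then $a_t^2\ge a_{t-1}^2+\delta_t^2$. Define

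$$\Lambda_a(L)=\max_{\|z\|\le1}\{\langle L,z\rangle-a\|z\|^2/2\}.$$

This function is $1$-Lipschitz in $L$, nonincreasing in $a$, and at least $\|L\|-a/2$. For $a>0$, its gradient $\mathrm{clip}_1(L/a)$ is $1/a$-Lipschitz. Hence

$$\Lambda_{a_t}(L_t)\le\Lambda_{a_{t-1}}(L_{t-1})-\frac{\beta^{-t}\langle g_t,z_t\rangle}{D}+\min\Big\{\frac{\delta_t^2}{2a_{t-1}},2\delta_t\Big\}.$$

If $a_{t-1}=0$, then $L_{t-1}=z_t=0$, and the inequality holds with the minimum read as $2\delta_t$. For $\delta_t>0$, the minimum is at most

$$\frac{3\delta_t^2}{2a_{t-1}+\delta_t}\le3\Big(\sqrt{a_{t-1}^2+\delta_t^2}-a_{t-1}\Big)\le3(a_t-a_{t-1}).$$

Summing over $t\le k$ and multiplying by $D\beta^k$ proves (12).

**Part 2. Expected progress.** Let $Q=(\sum_{t\le N}\|g_t\|^2)^{1/2}$. As in Liu (2025), the inequality $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality give $\mathbb EQ\le SN^{1/p}$.

Since $U_k=\beta U_{k-1}+\langle g_k,z_k\rangle$ and $(1-\beta)N=1/2$, inequality (12) yields

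$$\sum_{t\le N}\langle g_t,z_t\rangle=U_N+(1-\beta)\sum_{k<N}U_k\le D(6Q-\|M_N\|).$$

By the uniform choice of $y_t$, the expectation of the left side is $\mathbb E[F(x_N)-F(x_0)]$.

**Part 3. Removing the noise.** Let $\xi_t=g_t-\nabla F(y_t)$. Following Rakhlin and Sridharan (2017), apply (12) to the sequence $\xi_t$ and the increments that it would generate. These increments are predictable, so the left side has mean zero. Therefore

$$\mathbb E\Big\|\sum_t\beta^{N-t}\xi_t\Big\|\le4\sigma N^{1/p}.$$

Every weight $\beta^{N-t}$ is at least $1/2$. It follows that $\mathbb E\|M_N\|\ge\frac N2\mathbb E\|\bar g\|-4\sigma N^{1/p}$. Combining this with Part 2,

$$\mathbb E[F(x_N)-F(x_0)]\le D\Big(10SN^{1/p}-\frac N2\mathbb E\|\bar g\|\Big).$$

Substituting $D=r/N$ completes the proof. ∎

*Proof of Lemma 5.2.* We may assume $r>0$. Let $t=r\sqrt{\rho/G}$. If $t\ge1$, the claim follows from the bound $G$ in (1).

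Otherwise, write the mean of $P$ as $x+b$, where $\|b\|\le r$. Give weight $1-t$ to $P$ and weight $t$ to the point $x-(1-t)b/t$. The resulting distribution has mean $x$ and variance at most

$$(1-t)r^2+(1-t)^2r^2/t\le r^2/t.$$

Its value at $\rho$ is at most

$$\|\mathbb E_P\nabla F\|+tG+\rho r^2/t=\|\mathbb E_P\nabla F\|+2r\sqrt{G\rho}.\qquad∎$$

## C Missing Proof of Section 6

*Proof of Lemma 6.1.* Let $T'=\lfloor n/(8\theta)\rfloor$. Choose an integer $d'>T'$ such that

$$\frac{144R^2n(T'+1)}{d'-T'}\le\frac18.$$

Split $y$ into $n$ blocks of dimension $d'$. Let the columns $v_1,\dots,v_n$ of $V$ be independent, with $v_j$ a uniformly random unit vector in the $j$-th block.

**Part 1. The oracle.** The value $F_V(x)$ depends on $V$ only through $s=V^\top y$. The gradient has the form

$$\nabla F_V(x)=\sum_{j=1}^n\alpha_j(x,s)v_j+\eta(x,s),\qquad\alpha_j=\chi\,\partial_{s_j}\tilde f,$$

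where the functions $\alpha_j$ and $\eta$ do not otherwise involve $V$.

We have $|\alpha_j|\le2\ell$, and all $\alpha_j$ vanish when $\|y\|\ge3R$. By Lemma 4.1, both $f$ and $\psi$ are locally independent of the coordinates beyond $\mathrm{prog}(s)+1$. Hence $\alpha_j=0$ for $j>\mathrm{prog}(s)+1$.

At query $t$, draw an independent coin $I_t\sim\mathrm{Bernoulli}(\theta)$. Return the gradient with the term $j=\mathrm{prog}(s)+1$, if it exists, multiplied by $I_t/\theta$. This oracle is unbiased, and its $p$-th central moment is at most

$$(2\ell)^p\,\mathbb E|I_t/\theta-1|^p\le2(2\ell)^p\theta^{1-p}\le(4\ell)^p\theta^{1-p}.$$

**Part 2. A simulated run.** Let $k_t=I_1+\dots+I_t$. Run a second copy of the algorithm with the same randomness, but delete the terms $j>k_t$ from its $t$-th gradient answer. Function values are left unchanged.

Regard the output as a final query, and consider the first $T'+1$ queries of this simulated run, or all of them if there are fewer. Call query $t$ *lucky* if

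$$\|y_t\|<3R\qquad\text{and}\qquad|\langle y_t,v_j\rangle|>1/4\ \text{ for some }j>k_{t-1}.$$

At a query that is not lucky, either all $\alpha_j$ vanish or $\mathrm{prog}(s)\le k_{t-1}$. In the second case, the term $j=k_{t-1}+1$ can appear only if $I_t=1$, and no later term appears. Thus the deletion changes nothing. The real and simulated runs coincide up to the first lucky query.

**Part 3. Lucky queries are rare.** Fix $j$. Condition on the coins, the algorithm's randomness, and all $v_i$ with $i\ne j$. While $k_{t-1}<j$, the simulated query $y_t$ depends on $v_j$ only through its inner products with earlier queries.

Apply Gram–Schmidt to the $j$-th blocks of these queries, obtaining $e_1,e_2,\dots$. If a block is already in the span of the earlier vectors, choose a new orthonormal vector by a fixed rule. Each $e_t$ is then determined by $\langle e_1,v_j\rangle,\dots,\langle e_{t-1},v_j\rangle$.

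Given these inner products, the component of $v_j$ orthogonal to $e_1,\dots,e_{t-1}$ is spherically symmetric in the remaining dimensions of the block. Hence $\mathbb E\langle e_t,v_j\rangle^2\le1/(d'-T')$.

A query that is lucky because of index $j$ forces $\sum_t\langle e_t,v_j\rangle^2>1/(12R)^2$. By Markov's inequality, a union bound over $j$, and the choice of $d'$, a lucky query occurs with probability at most $1/8$.

**Part 4. Conclusion.** Markov's inequality gives $\mathbb P(k_{T'}\ge n)\le1/8$. It also shows that the real run makes more than $T'$ oracle calls with probability at most $1/4$.

With probability at least $1/2$, neither event occurs and no query is lucky. The two runs then return the same point, at a time when fewer than $n$ coins have succeeded. This point is not lucky, so $\|\hat y\|\ge3R$ or $|\hat s_n|\le1/4$. ∎
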